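# Additive Noise Can Cancel the Speed-Up of Time Scaling and Averaging: Sharp Dimension-Free Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time scaling and averaging turn the stochastic gradient flow of a convex function into an inertial dynamic with fast convergence rates. We determine the cost of simulating this dynamic. The cost is taken in the worst case over the dimension, over convex objectives with $L$-Lipschitz gradient, and over additive noise of accumulated size $\nu$. Let $\kappa$ be $L$ times the scaled time, so that $\kappa$ is of order $LT^2$ at time $T$ for the damping $\alpha/t$ with $\alpha\ge3$. Suppose that $\kappa$ is large, that the initial distance to the minimizers is at most $\kappa\nu$, and that the tolerance $\varepsilon$ is below a fixed fraction of $\nu$. Under a mild condition on the averaging, approximating the state takes $\Theta(\kappa\nu/\varepsilon)$ oracle calls, pathwise or in law, and approximating its mean takes $\Theta(\kappa\nu^2/\varepsilon^2)$ calls. The upper bounds use only gradients. The lower bounds hold for all randomized methods, even if each call also returns an exact proximal step and the exact noise-free flow. By contrast, when the noise is at most half the tolerance, $\mathcal O(\sqrt\kappa\log^2\kappa)$ gradients suffice at fixed relative accuracy. We deduce that no scheme for the non-smooth dynamic converges uniformly over objectives and noises of a given size. We also show that, for $\mu$-strongly convex objectives, sampling the stationary law to a fixed small relative accuracy takes $\Theta(L/\mu)$ calls. Our lower bounds use anisotropic noise and do not cover the isotropic Langevin equation.

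## 1. Introduction

### 1.1 Problem Statement

Let $f$ be a convex function with $L$-Lipschitz gradient on a real separable Hilbert space $\mathbb H$, and suppose that $f$ has a minimizer.

**The first-order system.** Gradient descent with noisy gradients is commonly modeled by

$$
dZ(s)=-\nabla f(Z(s))\,ds+\varsigma(s)\,dB(s),\tag{SGF}
$$

where $B$ is a Brownian motion. If $\varsigma$ decays fast enough, the values converge at the rate $1/s$.

**The second-order system.** Maulen-Soto, Fadili, Attouch and Ochs [16] study the stochastic version of the inertial system with implicit Hessian-driven damping of [2]:

$$
\begin{cases}
dX(t)=V(t)\,dt,\\
dV(t)=-\gamma(t)V(t)\,dt-\nabla f\big(X(t)+\Gamma(t)V(t)\big)\,dt+\sigma(t)\,dW(t).
\end{cases}\tag{S-ISIHD}
$$

The two dampings are linked by $\Gamma'=\gamma\Gamma-1$. Following Attouch, Boţ and Nguyen [3], they show that $X$ is a running average of a solution of (SGF) observed on the clock $\theta(t)=\int_{t_0}^t\Gamma$. For $\gamma(t)=\alpha/t$ this clock is quadratic. The rate $1/s$ then becomes $1/t^2$, provided that $\alpha>3$ and that $t^2\|\sigma(t)\|$ is square integrable.

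We ask how many evaluations of $\nabla f$ are needed to compute $X(T)$.

### 1.2 Motivations

A change of clock can produce any rate in continuous time. Its algorithmic value therefore depends on the cost of following the trajectory. This matters for the program of [16], in which the stochastic equation serves as a proxy for algorithms and passes its properties on to them. The consistency estimate behind that program [16, Appendix A] is proved on a fixed interval by Gronwall's lemma. It does not identify how the cost grows with $T$.

There are two natural candidates. Put $\kappa=L\theta(T)$, which is of order $LT^2$ for the damping $\alpha/t$. Explicit Euler steps for (SGF) need about $\kappa$ gradients, and this gives back all that was gained by time scaling. An accelerated simulation would use about $\sqrt\kappa$ gradients, that is, a bounded number per unit of inertial time.

Up to logarithms, the second cost is achievable without noise (Proposition 4.3). It is also achievable with noise for quadratic forms (Remark 4.4). We prove that it is not achievable in general when noise and nonlinearity are both present.

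### 1.3 Objectives and Contributions

Let $R$ bound the initial distance to the minimizers, and let $\nu^2$ bound $\int_{t_0}^T\Gamma^2\|\sigma\|_{\rm HS}^2$. The noise is additive, and all complexities are worst-case over the objective, the noise and the dimension. The finite-horizon lower bounds assume a mild condition $(\mathrm H_T)$, which holds for $\gamma(t)=\alpha/t$ when $\alpha\ge3$ and $T\ge2t_0$. Below, $c>0$ and $\kappa_0$ are absolute constants.

- **Sharp complexity** (Theorem 4.2). Suppose that $\kappa\ge\kappa_0$, $R\le\kappa\nu$ and $\varepsilon\le c\nu$. Approximating $X(T)$ within $\varepsilon$ takes $\Theta(\kappa\nu/\varepsilon)$ calls, whether the error is measured pathwise or in Wasserstein distance. Approximating $\mathbb E X(T)$ takes $\Theta(\kappa\nu^2/\varepsilon^2)$ calls.

- **Implicit steps do not help** (Theorems 3.4 and 3.6). The lower bounds allow exact proximal steps and exact noise-free flows of any length. They hold for a trajectory that starts at a minimizer and for a constant coefficient $\varsigma$. They also apply to (SGF) itself.

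- **A jump in the cost** (Corollary 5.1). For the damping $\alpha/t$, with $L,R,\nu,\varepsilon$ fixed, the number of gradients is $\mathcal O(T\log^2T)$ if $\nu\le\varepsilon/2$, and $\Theta(T^2)$ if $\nu\ge\varepsilon/c$.

- **No uniform scheme in the non-smooth case** (Corollary 5.2). Without a bound on $L$, no finite number of calls guarantees the accuracy $c\nu$, even for the mean.

- **No acceleration for the stationary law** (Theorem 5.3). For $\mu$-strongly convex objectives and constant noise, sampling the stationary law to a fixed small relative accuracy takes $\Theta(L/\mu)$ calls.

The lower bounds come from a system that learns from its own noise. A fast variable is shaken into a new direction about $\kappa$ times, and a slow variable records each direction. We hide a rotation between the two variables. The final state then encodes the action of this rotation on about $\kappa$ directions, while an oracle call reveals its action on at most four.

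These results concern the simulation of the dynamic. They do not preclude accelerated methods that minimize $f$ along a different trajectory.

### 1.4 Relation to prior work

**Time scaling.** The deterministic theory is in [3] and the stochastic one in [16]. Muehlebach and Jordan [17] bound continuous-time rates after normalizing the clock. Chakrabarti et al. [7] compare the speed of a rescaled quantum dynamic with its simulation cost, and obtain lower bounds under a no-fast-forwarding assumption. Our bounds are unconditional in the oracle model.

**Complexity of differential equations.** Clark and Cameron [9] proved lower bounds caused by limited access to the Brownian path. Heinrich and Milla [13] treat randomized methods for ordinary differential equations. The closest result to ours is due to Cao, Lu and Wang [6]. They find the optimal strong order for underdamped Langevin dynamics with fixed horizon and condition number, and leave the sharp dependence on these two parameters open [6, Remark 1.1(iv)]. For (SGF) and (S-ISIHD), we determine the joint dependence on stiffness, horizon and accuracy. We do so with free access to the Brownian path, and also for approximation in law.

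**Stiff integrators and sampling.** Stabilized integrators such as [1] achieve a square-root gain in linear stability. Non-acceleration has recently been proved for particular families of samplers [4, 23]. For arbitrary samplers of Gibbs measures, the lower bound of [8] scales at most like the square root of the condition number. Our bound is linear in the condition number and holds for all methods, but it concerns stationary laws generated by anisotropic noise.

**Borrowed techniques.** Smoothed maxima are standard hard instances in optimization [12]. Conditioning a random matrix on adaptive products is also standard [5, 21]. The slow variable in our construction follows a Hebbian rule in the spirit of [20], and its motion is a noise-induced drift along the minimizers, as in [14]. Our integrator is a variant of the randomized midpoint method [15, 24], and we estimate means by multilevel Monte Carlo [11].

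### 1.5 Organization of the paper

Section 2 fixes the setting and the oracle model. Section 3 proves the lower bounds. Section 4 proves the upper bounds and the main theorem. Section 5 treats vanishing damping, non-smooth objectives and strong convexity. Three auxiliary lemmas are proved in Appendix A.

## 2. Notation and Preliminaries

### 2.1 Notation

The spaces $\mathbb H$ and $\mathbb K$ are infinite-dimensional separable Hilbert spaces, and $W$ is a cylindrical Brownian motion on $\mathbb K$. Euclidean spaces are regarded as subspaces of them. A function on such a subspace is extended by ignoring the remaining coordinates.

Tensors carry the Euclidean norm. For $u\in(\mathbb R^D)^{\otimes m}$ and $e\in\mathbb R^D$ we write $u[e]=\langle u,e^{\otimes m}\rangle$. We denote by $\mathcal W_1$ the Wasserstein distance of order one, and by $\|\cdot\|_{L^2}$ the mean-square norm. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with a subscript are absolute and fixed.

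### 2.2 Assumptions on the objective, the volatility and the damping

We consider (S-ISIHD) on $[t_0,T]$ with $X(t_0)=V(t_0)=0$, and assume that

$$
f\text{ is convex, }\ \nabla f\text{ is }L\text{-Lipschitz, and }f\text{ has a minimizer }x^\star\text{ with }\|x^\star\|\le R.\tag{$\mathrm H_0$}
$$

The damping $\gamma\ge0$ is continuous. With $p(t)=\exp\int_{t_0}^t\gamma$, we suppose that $1/p$ is integrable on $[t_0,\infty)$, and we set

$$
\Gamma(t)=p(t)\int_t^\infty\frac{dr}{p(r)},\qquad \theta(t)=\int_{t_0}^t\Gamma(r)\,dr,\qquad S=\theta(T),\qquad \kappa=LS.
$$

The volatility is a deterministic bounded measurable function with values in the Hilbert–Schmidt operators from $\mathbb K$ to $\mathbb H$. It satisfies

$$
\int_{t_0}^T\Gamma(t)^2\|\sigma(t)\|_{\rm HS}^2\,dt\le\nu^2.\tag{$\mathrm H_\sigma$}
$$

For the lower bounds, the average must give some weight to the second half of the scaled time interval:

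$$
\int_{\theta^{-1}(S/2)}^T\frac{dt}{\Gamma(t)}\ge\frac13.\tag{$\mathrm H_T$}
$$

If $\gamma(t)=\alpha/t$, then $\Gamma(t)=t/(\alpha-1)$, and the integral is at least $\log(8/5)$ when $\alpha\ge3$ and $T\ge2t_0>0$. For constant $\gamma$, the condition holds as soon as $\gamma(T-t_0)\ge1$.

### 2.3 Reminder on time scaling and averaging

We recall the reduction of [16, Section 3.1]. Since $\Gamma'=\gamma\Gamma-1$, the process $Y=X+\Gamma V$ satisfies $dY=-\Gamma\nabla f(Y)\,dt+\Gamma\sigma\,dW$. Hence $Z=Y\circ\theta^{-1}$ solves (SGF) on $[0,S]$, with

$$
Z(0)=0,\qquad \varsigma=(\sqrt\Gamma\,\sigma)\circ\theta^{-1},\qquad B(s)=\int_{t_0}^{\theta^{-1}(s)}\sqrt\Gamma\,dW.
$$

Condition $(\mathrm H_\sigma)$ becomes $\int_0^S\|\varsigma\|^2_{\rm HS}\le\nu^2$. Solving $\Gamma\dot X+X=Y$ gives

$$
X(t)=\int Z(s)\,\mathsf m_t(ds),\tag{2.1}
$$

where $\mathsf m_t$ is the probability measure on $[0,\theta(t)]$ with $\mathsf m_t([0,\theta(r)])=\exp(-\int_r^t1/\Gamma)$. Put $\omega(s)=\mathsf m_T((s,S])$. Under $(\mathrm H_T)$,

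$$
0\le\omega\le1,\qquad\text{and}\qquad\omega\ge\tfrac14\ \text{ on }[0,S/2].\tag{2.2}
$$

Sections 3 and 4 use nothing else about the averaging. Their results therefore also hold for the endpoint $Z(S)$ of (SGF), for which $\omega=1$ on $[0,S)$.

We use the standard inequalities [18, Theorem 2.1.5]

$$
\begin{aligned}
\|\nabla f(x)-\nabla f(y)\|^2&\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\\
\|\nabla f(x)-\nabla f(y)\|^2&\le2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).
\end{aligned}\tag{2.3}
$$

Extend $\varsigma$ by zero after time $S$. Let $\bar Z$ be the solution of (SGF) without noise, and put $G=\nabla f(Z)$ and $\bar G=\nabla f(\bar Z)$.

**Lemma 2.1.** *The function $\|\bar G\|$ is non-increasing, and*

$$
\int_0^\infty s\|\bar G\|^2ds\le\frac{R^2}2,\qquad\int_0^\infty\|\bar G\|^2ds\le\frac{LR^2}2,\qquad\|\bar G(s)\|\le\min\Big\{LR,\frac Rs\Big\}.
$$

*Moreover, for every $s\ge0$,*

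$$
\mathbb E\|Z(s)-\bar Z(s)\|^2+\frac2L\int_0^s\mathbb E\|G-\bar G\|^2\le\nu^2.
$$

*Proof.* The noise-free flow is a nonexpansive semigroup, so its speed is non-increasing. By convexity, the derivative of $s(f(\bar Z)-\min f)+\frac12\|\bar Z-x^\star\|^2$ is at most $-s\|\bar G\|^2$. The derivative of $f(\bar Z)$ is $-\|\bar G\|^2$. These facts give the two integral bounds. The pointwise bound follows from monotonicity and $\|\bar G(0)\|\le LR$. The last assertion follows from Itô's formula and (2.3). ∎

### 2.4 The oracle model

**Definition 2.2.** A *call* at $(z,h)\in\mathbb H\times(0,\infty)$ returns

$$
f(z),\qquad\nabla f(z),\qquad\operatorname{prox}_{hf}(z),\qquad\Phi_h(z),
$$

where $\Phi_h(z)$ is the position at time $h$ of the noise-free gradient flow started at $z$. A *method with $n$ calls* knows $\gamma,T,L,R,\sigma$ and the entire path of $W$. It may use further independent randomness and any measurable computation. It makes at most $n$ adaptive calls and returns a point $\widehat X\in\mathbb H$.

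We consider three error criteria:

$$
\|\widehat X-X(T)\|_{L^2},\qquad\mathcal W_1\big(\operatorname{Law}\widehat X,\operatorname{Law}X(T)\big),\qquad\mathbb E\|\widehat X-\mathbb EX(T)\|.
$$

Let $N_{\rm path}(\varepsilon)$, $N_{\rm law}(\varepsilon)$ and $N_{\rm mean}(\varepsilon)$ be the least number of calls with which some method keeps the respective error at most $\varepsilon$, for all $f,\sigma$ satisfying $(\mathrm H_0)$ and $(\mathrm H_\sigma)$. Clearly $N_{\rm law}\le N_{\rm path}$.

## 3. Lower bounds

If $Z$ solves (SGF), then $aZ(\ell s)$ solves the same equation with objective $\ell a^2f(\cdot/a)$ and noise coefficient $a\sqrt\ell\,\varsigma(\ell s)$. Calls to the two objectives are equivalent. We may thus normalize, throughout this section,

$$
L=1,\qquad S=\kappa,\qquad\nu=\sqrt\kappa.
$$

### 3.1 A family of hard objectives

Fix integers $D\ge d\ge2$, an even integer $m\ge2$, and $\eta>0$. On $\mathbb R^D\times(\mathbb R^D)^{\otimes m}$ define

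$$
\psi(x,u)=\max_{\|e\|\le1}\Big\{\tfrac12\langle e,x\rangle^2-\eta\,u[e]\Big\},\qquad
\Psi(z)=\min_{z'}\Big\{\psi(z')+\tfrac12\|z-z'\|^2\Big\}.\tag{3.1}
$$

The function $\psi$ is finite, convex and nonnegative, and $\psi(0)=0$. Its Moreau envelope $\Psi$ has the same properties, and $\nabla\Psi$ is $1$-Lipschitz. For an orthogonal $D\times D$ matrix $O$, put

$$
f_O(x,u)=\Psi(Ox,u)+\frac\mu2\big(\|x\|^2+\|u\|^2\big).
$$

The parameter $\mu\ge0$ is needed only in Section 5.3. When $\mu=0$, the function $f_O$ satisfies $(\mathrm H_0)$ with $R=0$.

The noise is $d^{-1/2}dB$, where $B$ is a standard Brownian motion acting on the first $d$ coordinates of $x$. Thus $\varsigma$ is constant and $\|\varsigma\|_{\rm HS}=1$. Let $\Pi$ be the orthogonal projector of $\mathbb R^D$ onto $\mathbb R^d$.

**Lemma 3.1.** *Let $(x,u)$ be the solution of (SGF), started at zero, for $D=d$ and $O=I$.*

1. *For any $D\ge d$ and any $O$, the solution for $f_O$ is $(x,O^{\otimes m}u)$.*
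2. *For every orthogonal $d\times d$ matrix $U$, the process $(Ux,U^{\otimes m}u)$ has the same law as $(x,u)$.*
3. *A call to $f_O$ can be answered using one product by $O$ and three products by $O^\top$.*

*Proof.* We have $\psi(\Pi x,\Pi^{\otimes m}u)\le\psi(x,u)$, because the left side is the maximum in (3.1) restricted to $e\in\mathbb R^d$. Hence $\operatorname{prox}_\psi$ preserves the subspace $\mathbb R^d\times(\mathbb R^d)^{\otimes m}$. On this subspace, $\nabla\Psi$ coincides with its analogue in dimension $d$. Moreover, $\Psi(Ox,O^{\otimes m}u)=\Psi(x,u)$. Uniqueness of solutions gives the first assertion, and rotation invariance of $B$ gives the second.

Finally, $f_O$ is the composition of the known function $f_I$ with the isometry $(x,u)\mapsto(Ox,u)$. Its gradient, its proximal map and its flow are obtained from those of $f_I$ by conjugation with this isometry. ∎

### 3.2 The slow variable records the noise

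Let $(x,u)$ be as in Lemma 3.1, and write $\nabla\Psi(x,u)=(g,-\eta v)$. Then

$$
dx=-(g+\mu x)\,ds+d^{-1/2}dB,\qquad u(s)=\eta\int_0^se^{-\mu(s-r)}v(r)\,dr.\tag{3.2}
$$

The vector $(g,-\eta v)$ is a subgradient of $\psi$ at the proximal point $(x',u')=(x-g,u+\eta v)$. By the formula for the subdifferential of a maximum, at each time there is a finite convex combination

$$
g=\sum_i\lambda_i\langle e_i,x'\rangle e_i,\qquad v=\sum_i\lambda_ie_i^{\otimes m},\tag{3.3}
$$

where each $e_i$ attains the maximum defining $\psi(x',u')$. In particular, $\|v\|\le1$. Since $m$ is even, the quantities $v[e]$, $u[e]$ and $u'[e]$ are nonnegative for all $e$.

If $u$ were frozen at zero and $\mu=0$, the variable $x$ would be the Ornstein–Uhlenbeck process

$$
d\xi=-\tfrac12\xi\,ds+d^{-1/2}dB,\qquad\xi(0)=0.\tag{3.4}
$$

For $s>0$, define

$$
q(s)=\frac{\xi(s)}{\|\xi(s)\|},\qquad\phi(s)=v(s)[q(s)]\in[0,1].
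$$

The next proposition shows that $\phi$ is close to one on average. In other words, the increments of $u$ keep following $\eta\,q^{\otimes m}$, despite the feedback of $u$ on $x$.

**Proposition 3.2.** *If $d\ge36\min\{s,1/\mu\}$, with $1/0=\infty$, then*

$$
\mathbb E\int_0^s(1-\phi)\le1+s\Big(96m\eta^2+4m\mu+\frac{32}d\Big).
$$

*Proof.* **Step 1: a pathwise inequality.** Put $y=\xi/2$. Let $e$ be one of the maximizers in (3.3), and put $a=\langle e,x'\rangle$. Comparing $e$ with $q$ and using $u'[e]\ge0$, we get

$$
\tfrac12a^2\ge\tfrac12\langle q,x'\rangle^2-\eta u'[q]\ge\langle y,x'\rangle-\tfrac12\|y\|^2-\eta u'[q].
$$

It follows that

$$
\begin{aligned}
\langle ae-y,x'-y\rangle&=a^2-a\langle e,y\rangle-\langle y,x'\rangle+\|y\|^2\\
&\ge\tfrac12a^2-a\langle e,y\rangle+\tfrac12\|y\|^2-\eta u'[q]\\
&\ge\tfrac18\|\xi\|^2\big(1-\langle e,q\rangle^2\big)-\eta u'[q].
\end{aligned}
$$

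For $|t|\le1$ we have $1-t^m\le\frac m2(1-t^2)$. Averaging with the weights $\lambda_i$ gives

$$
\langle g-y,x'-y\rangle\ge\frac{\|\xi\|^2}{4m}(1-\phi)-\eta u'[q].
$$

The process $x-\xi=(x'-y)+(g-y)$ starts at zero and has derivative $-(g-y)-\mu x$. Since $-\langle x,x-\xi\rangle\le\|\xi\|^2/4$, we obtain

$$
\frac12\frac d{ds}\|x-\xi\|^2\le-\frac{\|\xi\|^2}{4m}(1-\phi)+\eta u'[q]+\frac\mu4\|\xi\|^2.
$$

Integration yields

$$
\int_0^s\|\xi\|^2(1-\phi)\le4m\eta\int_0^su'[q]+m\mu\int_0^s\|\xi\|^2.\tag{3.5}
$$

**Step 2: the present direction is almost orthogonal to the distant past.** The variable $\|\xi(t)\|^2$ has mean $1-e^{-t}$ and variance at most $2/d$. By Chebyshev's inequality,

$$
\mathbb P\big(\|\xi(t)\|<\tfrac12\big)\le32/d\qquad(t\ge1).\tag{3.6}
$$

Let $(\mathcal F_r)$ be the filtration of $B$. For $\|e\|\le1$ and $r\le t$,

$$
\langle e,q(t)\rangle^m\le4\langle e,\xi(t)\rangle^2+\mathbf 1_{\{\|\xi(t)\|<1/2\}},\qquad
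\mathbb E\big[\langle e,\xi(t)\rangle^2\mid\mathcal F_r\big]\le \exp(r-t)\|\xi(r)\|^2+\frac1d.
$$

Conditionally on $\mathcal F_r$, the tensor $v(r)$ is a fixed convex combination as in (3.3). Therefore

$$
\mathbb E\,v(r)[q(t)]\le4\exp(r-t)+36/d
$$

when $t-r\ge1$. The same bound is trivial when $t-r<1$, since its right side then exceeds one. By (3.2), for $t\le s$,

$$
\mathbb E\,u'(t)[q(t)]\le\eta\Big(1+4+\frac{36}d\min\{s,1/\mu\}\Big)\le6\eta.
$$

**Step 3: conclusion.** The expectation of the right side of (3.5) is at most $s(24m\eta^2+m\mu)$. It remains to use (3.6) and the inequality $1-\phi\le4\|\xi\|^2(1-\phi)+\mathbf 1_{\{\|\xi\|<1/2\}}$. ∎

From now on in this section, $\mu=0$. By (2.1) and Lemma 3.1, the tensor component of $X(T)$ is $O^{\otimes m}\bar u$, where

$$
\bar u=\eta\int_0^\kappa\omega(s)v(s)\,ds.\tag{3.7}
$$

We write $\widehat u$ for the tensor component of the output of a method.

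### 3.3 Lower bound for the mean

For $m=2$ the tensors are matrices. The mean of $X(T)$ will contain a multiple of the hidden projector $O\Pi O^\top$, which is hard to learn.

**Lemma 3.3.** *Let $m=2$, $D=2d$, $n\le d/8$ and $b\ge0$. For every method with $n$ calls there is an $O$ such that, on the objective $f_O$,*

$$
\mathbb E\|\widehat u-b\,O\Pi O^\top\|\ge b\sqrt d/2.
$$

*This also holds when $\mu>0$.*

*Proof.* Draw $O$ from the Haar measure, independently of $W$ and of the randomness of the method. By Lemma 3.1, we may apply Lemma A.1 with $k=4n\le d/2$. Condition on the resulting $\sigma$-algebra $\mathcal G$, which determines $\widehat u$ and a subspace $E$ of dimension $k$.

Choose orthonormal vectors $a_1,\dots,a_{d-k}$ in $E^\perp\cap\mathbb R^d$, and orthonormal vectors $a'_1,\dots,a'_{d-k}$ in $E^\perp\cap(\mathbb R^d)^\perp$. Let $J$ exchange $a_i$ with $a_i'$ and fix the orthogonal complement of their span. Since $J$ fixes $E$, the matrices $O$ and $OJ$ have the same conditional law. Moreover,

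$$
\|O\Pi O^\top-OJ\Pi J^\top O^\top\|=\sqrt{2(d-k)}\ge\sqrt d.
$$

By the triangle inequality, the conditional expected error is at least $b\sqrt d/2$. Hence some fixed $O$ has at least this expected error. ∎

**Theorem 3.4.** *Assume $(\mathrm H_T)$, $\kappa\ge8$ and $\nu>0$. For each $n\ge1$ there is a volatility satisfying $(\mathrm H_\sigma)$, with constant $\varsigma$, that has the following property. For every method with $n$ calls, some $f$ satisfying $(\mathrm H_0)$ with $R=0$ gives*

$$
\mathbb E\|\widehat X-\mathbb EX(T)\|\ge c_1\nu\min\big\{1,\sqrt{\kappa/n}\big\}.
$$

*The function $f$ depends on $\mathcal O(\max\{n,\kappa\}^2)$ variables.*

*Proof.* Take $m=2$, $\eta=1/40$, $d=\lceil\max\{36\kappa,8n\}\rceil$ and $D=2d$. Proposition 3.2 gives

$$
\mathbb E\int_0^{\kappa/2}(1-\phi)\le\frac32+0.06\,\kappa\le\frac\kappa4.
$$

The matrix $v$ is positive semidefinite, so $\operatorname{tr}v\ge\phi$. By (2.2) and (3.7), $\mathbb E\operatorname{tr}\bar u\ge\eta\kappa/16$. Rotation invariance then gives $\mathbb E\bar u=b\Pi$ with $b\ge\eta\kappa/(16d)$.

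The tensor component of $\mathbb EX(T)$ is thus $bO\Pi O^\top$. Lemma 3.3 bounds the error below by $\eta\kappa/(32\sqrt d)$. Since $\nu=\sqrt\kappa$, this is the claim. ∎

**Remark 3.5.** Suppose that a method samples a law of variance at most $\nu^2$ within $\mathcal W_1$-distance $\varepsilon$. The average of $j$ independent runs then estimates the mean with expected error at most $\varepsilon+\nu/\sqrt j$. Take $\varepsilon=c_1\nu/4$ and $j=\lceil16/c_1^2\rceil$. The variance of $X(T)$ is at most $\nu^2$ by Lemma 2.1, so Theorem 3.4 shows that such a sampler needs more than $\kappa/j$ calls. This already holds in dimension $\mathcal O(\kappa^2)$.

### 3.4 Lower bound for the law

To obtain the sharp dependence on the accuracy, we increase the order $m$. The tensor $q^{\otimes m}$ then decorrelates in time $1/m$, so that $\bar u$ records about $m\kappa$ directions.

**Theorem 3.6.** *There is an absolute constant $\kappa_0\ge8$ such that the following holds under $(\mathrm H_T)$, for $\kappa\ge\kappa_0$ and $\nu>0$. For each $n\ge1$ there is a volatility satisfying $(\mathrm H_\sigma)$, with constant $\varsigma$, such that for every method with $n$ calls, some $f$ satisfying $(\mathrm H_0)$ with $R=0$ gives*

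$$
\mathcal W_1\big(\operatorname{Law}\widehat X,\operatorname{Law}X(T)\big)\ge c_2\nu\min\{1,\kappa/n\}.
$$

*Proof.* Let $C_1\ge1$ be the constant of Lemma A.2. Set

$$
\delta=\frac1{2048\,C_1(C_1+3)},\qquad\kappa_0=\frac{16}{\delta^2},\qquad k=4n.
$$

Let $m$ be the smallest even integer with $m\ge\max\{2,k/(\delta\kappa)\}$, and put $\eta^2=\delta^2/(800m)$. Choose $d\ge36\kappa$ large enough for Lemma A.2. The dimension $D$ will be chosen last.

Let $\mathcal T_k$ be the union of the ranges of $P^{\otimes m}$, as $P$ runs over the orthogonal projectors of $\mathbb R^d$ of rank at most $k$.

**Step 1: the true state is far from $\mathcal T_k$.** Proposition 3.2 gives

$$
\mathbb E\int_0^\kappa(1-\phi)\le2+0.12\,\delta^2\kappa\le\delta^2\kappa/4.
$$

With probability at least $1/2$, therefore, both $\int_0^\kappa(1-\phi)\le\delta^2\kappa$ and the conclusions of Lemma A.2 hold. We work on this event and test against

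$$
\Theta=\int_1^{\kappa/2}q(r)^{\otimes m}\,dr.
$$

Lemma A.2(ii), applied to projectors of rank one, shows that

$$
0\le\Theta[y]\le\frac{C_1}m\|y\|^m\quad(y\in\mathbb R^d),\qquad\|\Theta\|^2\le\frac{C_1\kappa}m.\tag{3.8}
$$

We always have $v(s)[q(r)]\ge0$. By Lemma A.2(i), we also have $v(s)[q(r)]\ge\phi(s)-\frac14$ for $r,s\in[1,\kappa/2]$ with $|r-s|\le1/(64m)$. Using (2.2), we get

$$
\langle\bar u,\Theta\rangle\ge\frac\eta{256m}\int_1^{\kappa/2}\Big(\phi-\frac14\Big)\ge\frac{\eta\kappa}{1024m}.\tag{3.9}
$$

Now let $P$ have rank at most $k$. For the vectors in (3.3),

$$
\|Pe_i\|^m\le\|Pq\|^m+\|e_i^{\otimes m}-q^{\otimes m}\|,\qquad\sum_i\lambda_i\|e_i^{\otimes m}-q^{\otimes m}\|^2\le2(1-\phi).
$$

Combining these inequalities with (3.8), Lemma A.2(ii) and the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\langle P^{\otimes m}\bar u,\Theta\rangle
&\le\frac{\eta C_1}m\int_0^\kappa\Big(\|Pq\|^m+\sqrt{2(1-\phi)}\Big)\\
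&\le\frac{\eta C_1}m\Big(1+\frac{C_1k}m+\sqrt2\,\delta\kappa\Big)
\le\frac{\eta C_1(C_1+3)\delta\kappa}m=\frac{\eta\kappa}{2048m}.
\end{aligned}
$$

Subtract this from (3.9) and divide by $\|\Theta\|$. With probability at least $1/2$,

$$
\operatorname{dist}(\bar u,\mathcal T_k)\ge\Lambda:=\frac{\eta}{2048}\sqrt{\frac\kappa{C_1m}}\ge c\,\frac{\sqrt\kappa}m.\tag{3.10}
$$

**Step 2: the relevant part of the output is close to $\mathcal T_k$.** Draw $O$ from the Haar measure, and let $\mathcal G$ and $E$ be given by Lemma A.1. Let $P$ be the projector onto $\Pi E$, and put $\widetilde u=(\Pi O^\top)^{\otimes m}\widehat u$.

The map $A=(I-P)\Pi O^\top$ vanishes on $OE$. If $y$ is orthogonal to $OE$, then conditionally on $\mathcal G$ the vector $O^\top y$ is uniform on a sphere of $E^\perp$. Hence every $\mathcal G$-measurable vector $y$ satisfies

$$
\mathbb E\big[\|Ay\|^2\mid\mathcal G\big]\le\frac d{D-k}\|y\|^2.
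$$

Write $A_{(j)}$ for the action of $A$ on the $j$-th tensor factor. Since $I-P^{\otimes m}\preceq\sum_j(I-P)_{(j)}$ and $\Pi O^\top$ is a contraction,

$$
\operatorname{dist}(\widetilde u,\mathcal T_k)^2\le\sum_{j=1}^m\|A_{(j)}\widehat u\|^2.
$$

The conditional expectation of the right side is at most $md\|\widehat u\|^2/(D-k)$. Put $\varrho=2\sqrt{md/(D-k)}$. By Markov's inequality and Fubini's theorem, there is a fixed $O$ for which

$$
\operatorname{dist}(\widetilde u,\mathcal T_k)\le\varrho\|\widehat u\|\tag{3.11}
$$

with probability at least $3/4$. We take $D$ so large that $\varrho\le1$ and $\varrho\eta\kappa\le\Lambda/2$.

**Step 3: comparison of the laws.** Fix this $O$. The event (3.10) depends only on $X(T)$, and the event (3.11) depends only on $\widehat X$. Under any coupling, both occur with probability at least $1/4$.

On their intersection, put $\Delta=\|\widehat u-O^{\otimes m}\bar u\|$. Since $\|\bar u\|\le\eta\kappa$,

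$$
\Delta\ge\|\widetilde u-\bar u\|\ge\Lambda-\varrho(\Delta+\eta\kappa).
$$

Thus $\Delta\ge\Lambda/4$, and the Wasserstein distance is at least $\Lambda/16$. We conclude from $\nu=\sqrt\kappa$ and $m\le C\max\{1,n/\kappa\}$. ∎

**Remark 3.7.** By Itô's formula and monotonicity, replacing $\varsigma$ by $\varsigma'$ changes $X(T)$ by at most $(\int_0^S\|\varsigma-\varsigma'\|_{\rm HS}^2)^{1/2}$ in $L^2$. Both lower bounds therefore persist for non-degenerate noise. The resulting covariances are ill-conditioned, so this argument says nothing about isotropic noise.

## 4. Upper bounds and sharp complexity

### 4.1 A randomized integrator

We return to general $L,S,\nu$, and put $M(s)=\int_0^s\varsigma\,dB$. We use the graded mesh

$$
s_k=S(k/n)^4,\qquad I_k=[s_{k-1},s_k],\qquad h_k=s_k-s_{k-1}.
$$

It satisfies $h_k\le4S/n$ and $h_k\le h_{k+1}\le15h_k$. Draw $\tau_k$ uniformly in $I_k$, independently of each other and of $W$. Starting from $z_0=g_0=0$, define, for $k=1,\dots,n$,

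$$
\begin{aligned}
y_k&=z_{k-1}-(\tau_k-s_{k-1})g_{k-1}+M(\tau_k)-M(s_{k-1}),\qquad g_k=\nabla f(y_k),\\
\widehat Z(s)&=z_{k-1}-(s-s_{k-1})g_k+M(s)-M(s_{k-1})\quad(s\in I_k),\qquad z_k=\widehat Z(s_k).
\end{aligned}
$$

Finally, set $\widehat X(t)=\int\widehat Z\,d\mathsf m_t$. The scheme uses $n$ gradients. The predictor $y_k$ reuses the previous gradient, which lets the dissipation of the previous step absorb its error.

**Theorem 4.1.** *Assume $(\mathrm H_0)$ and $(\mathrm H_\sigma)$. If $\kappa\ge1$ and $n\ge512\kappa$, then*

$$
\sup_{t_0\le t\le T}\|\widehat X(t)-X(t)\|_{L^2}\le C\Big(\frac{\kappa\nu}n+\frac{\sqrt\kappa\,R}{n^{3/2}}\Big).
$$

*Proof.* By (2.1), it suffices to bound $\sup_s\|\widehat Z(s)-Z(s)\|_{L^2}$.

**Step 1: stability.** Put $\Delta_k=z_k-Z(s_k)$, $b_k=g_k-G(\tau_k)$ and $b_0=0$. Define

$$
\chi_k=\int_{I_k}\big(G(\tau_k)-G(r)\big)dr,\qquad\rho_k=\int_{s_{k-1}}^{\tau_k}\big(G(r)-G(\tau_{k-1})\big)dr,
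$$

with the convention $G(\tau_0)=0$. Then

$$
\Delta_k=\Delta_{k-1}-h_kb_k-\chi_k,\qquad y_k-Z(\tau_k)=\Delta_{k-1}-(\tau_k-s_{k-1})b_{k-1}+\rho_k.
$$

The second identity and (2.3) give

$$
-2h_k\langle b_k,\Delta_{k-1}\rangle\le-\frac{2h_k}L\|b_k\|^2+2h_k^2\|b_k\|^2+h_k^2\|b_{k-1}\|^2+\|\rho_k\|^2.
$$

Given $W$ and $\tau_1,\dots,\tau_{k-1}$, the variable $\chi_k$ has mean zero. Hence $\mathbb E\langle\chi_k,\Delta_{k-1}\rangle=0$, and

$$
\mathbb E\|\Delta_k\|^2+\Big(\frac{2h_k}L-4h_k^2\Big)\mathbb E\|b_k\|^2\le\mathbb E\Big[\|\Delta_{k-1}\|^2+h_k^2\|b_{k-1}\|^2+2\|\chi_k\|^2+\|\rho_k\|^2\Big].
$$

Since $Lh_k\le1/128$, the coefficient on the left is at least $225h_k^2$, which dominates $h_{k+1}^2$. Summation gives

$$
\mathbb E\big[\|\Delta_k\|^2+h_k^2\|b_k\|^2\big]\le\sum_{i=1}^n\mathbb E\big[2\|\chi_i\|^2+\|\rho_i\|^2\big].\tag{4.1}
$$

**Step 2: consistency.** For $k\ge2$ let

$$
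J_k=\iint_{[s_{k-2},s_k]^2}\mathbb E\|G(r)-G(r')\|^2\,dr\,dr',
$$

and put $J_1=J_2$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\Big(\int_{I_k}\|G(\tau_k)-G(r)\|\,dr\Big)^2\le J_k\quad(k\ge1),\qquad\mathbb E\|\rho_k\|^2\le15J_k\quad(k\ge2).\tag{4.2}
$$

Lemma 2.1 also gives

$$
\mathbb E\|\rho_1\|^2\le2h_1^2L^2R^2+h_1L\nu^2=\frac{2\kappa^2R^2}{n^8}+\frac{\kappa\nu^2}{n^4}.
$$

Group the indices according to $2^j<k\le2^{j+1}$, where $j\ge0$ and $2^j<n$. In group $j$, the intervals $[s_{k-2},s_k]$ have length at most $H_j=64S\,8^j/n^4$ and lie to the right of $a_j=s_{2^j-1}$. Almost every pair $(r,r')$ belongs to at most two of the squares. By symmetry and Lemma A.3, the sum of the $J_k$ in group $j$ is at most

$$
4\big(LH_j^3\|\bar G(a_j)\|^2+L^2H_j^2\nu^2\big)\le C\Big(\frac{2^j\kappa R^2}{n^4}+\frac{64^j\kappa^2\nu^2}{n^8}\Big).
$$

For $j\ge1$ we used $\|\bar G(a_j)\|\le R/a_j$ and $a_j\ge16^{j-1}S/n^4$. For $j=0$ we used $\|\bar G(0)\|\le LR$ and $\kappa\le n$.

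Summing over $j$, we see that both $\sum_kJ_k$ and the right side of (4.1) are at most $C(\kappa R^2/n^3+\kappa^2\nu^2/n^2)$.

**Step 3: intermediate times.** For $s\in I_k$,

$$
\widehat Z(s)-Z(s)=\Delta_{k-1}-(s-s_{k-1})b_k-\int_{s_{k-1}}^s\big(G(\tau_k)-G(r)\big)dr.
$$

The three terms are controlled by (4.1) and (4.2). ∎

### 4.2 The main result

**Theorem 4.2.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Assume $(\mathrm H_T)$, $\kappa\ge\kappa_0$, $0\le R\le\kappa\nu$ and $0<\varepsilon\le c\nu$. Then*

$$
c\,\frac{\kappa\nu}\varepsilon\le N_{\rm law}(\varepsilon)\le N_{\rm path}(\varepsilon)\le C\,\frac{\kappa\nu}\varepsilon,
\qquad
c\,\frac{\kappa\nu^2}{\varepsilon^2}\le N_{\rm mean}(\varepsilon)\le C\,\frac{\kappa\nu^2}{\varepsilon^2}.
$$

*The upper bounds are attained with gradients only. The lower bounds hold for every $R\ge0$, and remain true if $\varsigma$ is required to be constant.*

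*Proof.* The lower bounds follow from Theorems 3.4 and 3.6 once $c<\min\{c_1,c_2\}$. If $R\le\kappa\nu$ and $n\ge512\kappa$, the error in Theorem 4.1 is at most $C\kappa\nu/n$. This gives the bound on $N_{\rm path}$.

For the mean we use multilevel Monte Carlo [11]. Let $\widehat X_l$ be the output at time $T$ with $2^l\lceil512\kappa\rceil$ steps, so that $\|\widehat X_l-X(T)\|_{L^2}\le C\nu2^{-l}$. Put $\widehat X_{-1}=0$. Recall that $X(T)$ has variance at most $\nu^2$. When both levels use the same $W$, the difference $\widehat X_l-\widehat X_{l-1}$ therefore has variance at most $C\nu^24^{-l}$.

For $0\le l\le\lceil\log_2(\nu/\varepsilon)\rceil$, average $\lceil2^{-3l/2}\nu^2/\varepsilon^2\rceil$ independent copies of this difference, and add these independent averages. The bias is at most $C\varepsilon$, and the variance is at most $C\varepsilon^2\sum_l2^{-l/2}$. The number of gradients is at most

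$$
C\kappa\sum_l2^l\big(1+2^{-3l/2}\nu^2/\varepsilon^2\big)\le C\kappa\nu^2/\varepsilon^2.
$$

Replacing $\varepsilon$ by a fixed fraction of itself completes the proof. ∎

### 4.3 Comparison with the noise-free and linear cases

The following estimate uses only classical ingredients; see [19] for finer results on the implicit Euler scheme. We include it to identify the noise as the cause of the factor $\kappa$.

**Proposition 4.3.** *Assume $(\mathrm H_0)$, $(\mathrm H_\sigma)$, $\kappa\ge2$, $0<\varepsilon\le R$ and $\nu\le\varepsilon/2$. Then $X(T)$ can be approximated within $\varepsilon$ in $L^2$ using $C(R/\varepsilon)^2\log\kappa$ proximal steps, or using $C(R/\varepsilon)^2\sqrt\kappa\log^2(\kappa R/\varepsilon)$ gradients.*

*Proof.* By Lemma 2.1, it suffices to approximate $\bar Z$ uniformly within $\varepsilon/2$. Let $k=\lceil144R^2/\varepsilon^2\rceil$, $s_0=0$ and $h_j=s_j-s_{j-1}=(s_{j-1}+1/L)/k$. This mesh reaches $S$ in $N\le Ck\log\kappa$ steps. Put $z_0=0$, $z_j=\operatorname{prox}_{h_jf}(z_{j-1})$ and $\Delta_j=z_j-\bar Z(s_j)$.

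For $s\in[s_{j-1},s_j]$, convexity and the monotonicity of $f(\bar Z)$ and $\|\bar G\|$ give

$$
\langle\bar G(s),\Delta_j\rangle\le f(z_j)-f(\bar Z(s_j))+h_j\|\bar G(s)\|^2\le\langle\nabla f(z_j),\Delta_j\rangle+h_j\|\bar G(s)\|^2.
$$

Hence

$$
\|\Delta_j\|^2-\|\Delta_{j-1}\|^2\le2\langle\Delta_j,\Delta_j-\Delta_{j-1}\rangle\le2h_j\int_{s_{j-1}}^{s_j}\|\bar G\|^2.
$$

By Lemma 2.1, $\sum_jh_j\int_{s_{j-1}}^{s_j}\|\bar G\|^2\le R^2/k$. The piecewise constant interpolation of the $z_j$ therefore has error at most $3R/\sqrt k\le\varepsilon/4$.

Each proximal problem has condition number at most $2+\kappa$. Nesterov's method [18] solves it to accuracy $\varepsilon/(4N)$ with $C\sqrt\kappa\log(\kappa R/\varepsilon)$ gradients. These errors at most add up, because proximal maps are nonexpansive. ∎

**Remark 4.4.** Let $f(x)=\frac12\langle Ax,x\rangle$, so that $Z(s)=\int_0^se^{-(s-r)A}dM(r)$. Suppose that $\kappa\ge1$ and $0<\delta\le1/2$. For $0\le s\le S$, the function $\lambda\mapsto e^{-s\lambda}$ is approximated within $\delta$ on $[0,L]$ by a polynomial of degree $\mathcal O(\sqrt\kappa\log(1/\delta))$ [22]. Thus $X(T)$ is within $\delta\nu$ in $L^2$ of a sum $\sum_jA^jw_j$ of that degree, where the vectors $w_j$ do not depend on $A$. Horner's rule evaluates this sum with one gradient per degree. Linear test equations therefore do not exhibit the obstruction of Theorem 4.2.

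## 5. Concrete cases

### 5.1 Vanishing damping $\gamma(t)=\alpha/t$

Here $\kappa=L(T^2-t_0^2)/(2(\alpha-1))$. As everywhere in this paper, the hard instance may depend on the horizon.

**Corollary 5.1.** *Let $\alpha\ge3$, $T\ge2t_0>0$ and $\kappa\ge\kappa_0$.*

1. *Fix $L,R,\nu$ and $0<\varepsilon\le R$, and let $T\to\infty$. The number of gradients needed to approximate $X(T)$ within $\varepsilon$ in $L^2$ is $\mathcal O(T\log^2T)$ if $\nu\le\varepsilon/2$. It is $\Theta(T^2)$ if $\nu\ge\varepsilon/c$.*
2. *On the class of volatilities with $\int t^4\|\sigma(t)\|_{\rm HS}^2dt\le1$, the accuracy $c/((\alpha-1)T)$ requires at least $\kappa$ calls under each of the three criteria.*
3. *Let $\nu>0$, extend $\sigma$ by zero after $T$, and let $X^\star$ be the almost sure weak limit of the trajectory. Estimating $\mathbb EX^\star$ within $\varepsilon\le c\nu$ requires at least $c\kappa\nu^2/\varepsilon^2$ calls.*

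*Proof.* The first assertion combines Proposition 4.3 and Theorem 4.2. For the second, $(\mathrm H_\sigma)$ with $\nu=1/((\alpha-1)T)$ implies the stated integral bound, so Theorems 3.4 and 3.6 apply.

The limit in the third assertion exists by [16, Section 3.2], and it is also the limit of $Z$. It is integrable by Lemma 2.1 and Fatou's lemma. In the instance of Theorem 3.4, the matrix $u(s)$ is non-decreasing in the semidefinite order, and its law is rotation invariant. Hence $\mathbb Eu(\infty)=b\Pi$ with $b\ge\eta\kappa/(16d)$, and Lemma 3.3 applies as before. ∎

The integrability condition in the second assertion is the one under which the rate $1/t^2$ is obtained in [16, Section 3.3].

### 5.2 Non-smooth objectives

Let $F$ be proper, convex and lower semicontinuous, and let $\partial^0F(0)$ be its subgradient of least norm at the origin, assumed to exist. The Crandall–Liggett estimate [10] states that $n$ equal proximal steps approximate the noise-free subgradient flow at time $S$ within $2S\|\partial^0F(0)\|/\sqrt n$. This bound involves neither smoothness nor dimension. It has no stochastic counterpart that depends on the noise only through its size.

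**Corollary 5.2.** *Assume $(\mathrm H_T)$ and $\nu>0$. For every $n$ and every method with $n$ calls, there exist a convex function $f$, minimized at the initial point, and a volatility satisfying $(\mathrm H_\sigma)$, for which the error in law is at least $c\nu$. The same holds for the error on the mean. In both cases $\varsigma$ can be taken constant, with a rank that depends on $n$.*

*Proof.* Apply Theorems 3.6 and 3.4 with $L=\max\{n,\kappa_0\}/S$. ∎

These objectives are differentiable and their gradients have linear growth. They are therefore admissible as the non-smooth term in the differential inclusions of [16].

### 5.3 Strongly convex objectives

Let $f$ be $\mu$-strongly convex, with $L$-Lipschitz gradient and minimizer $0$. Take $\gamma\equiv\sqrt{2\mu}$, as in [16, Section 3.4], and a constant volatility. Set

$$
\bar\kappa=L/\mu,\qquad\bar\nu^2=\|\varsigma\|_{\rm HS}^2/\mu.
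$$

Solutions of (SGF) driven by the same noise approach each other at the rate $e^{-\mu s}$. There is thus a stationary solution $Z^\infty$, and Itô's formula gives $\mathbb E\|Z^\infty\|^2\le\bar\nu^2/2$. Its exponential moving average $X^\infty$ is the position of a stationary solution of (S-ISIHD), and

$$
\|X(t)-X^\infty(t)\|_{L^2}\le3\bar\nu e^{-\mu\theta(t)}.\tag{5.1}
$$

Let $\pi_f$ be the law of $X^\infty(t)$. It has the same mean as $Z^\infty$ and variance at most $\bar\nu^2$.

**Theorem 5.3.** *Let $\bar\kappa\ge30$ and $0<\delta\le c$. Consider the worst case over all such $f$ and all constant volatilities with a given $\bar\nu>0$.*

1. *Estimating the mean of $\pi_f$ within $\delta\bar\nu$ requires at least $c\bar\kappa/\delta^2$ calls.*
2. *Sampling $\pi_f$ within $\mathcal W_1$-distance $\delta\bar\nu$ requires at least $c\bar\kappa$ calls. It can be done with $C\bar\kappa\,\delta^{-1}\log^{3/2}(6/\delta)$ gradients.*

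*The same statements hold for the invariant law of (SGF).*

*Proof.* Rescale so that $L=1+\mu$, $\mu=1/(\bar\kappa-1)$ and $\|\varsigma\|_{\rm HS}=1$. Use $f_O$ with this $\mu$, and with $m=2$, $\eta=1/40$, $d=\lceil\max\{36\bar\kappa,8n\}\rceil$ and $D=2d$. Proposition 3.2 gives

$$
\liminf_{s\to\infty}\frac1s\,\mathbb E\int_0^s\phi\ge1-0.12-8\mu-\frac{32}d\ge\frac12.
$$

By rotation invariance, $\mathbb Eu(s)$ converges to some $b\Pi$. Take traces, expectations and time averages in $\dot u=\eta v-\mu u$. Since $\operatorname{tr}v\ge\phi$, we obtain $\mu bd\ge\eta/2$. By Lemma 3.3, every method with $n$ calls has, for some $O$, an error on the mean of at least

$$
\frac\eta{4\mu\sqrt d}\ge c\,\bar\nu\min\big\{1,\sqrt{\bar\kappa/n}\big\}.
$$

This proves the first assertion. The lower bound for sampling follows as in Remark 3.5.

For the upper bound, choose $S=\mu^{-1}\log(6/\delta)$, so that (5.1) is at most $\delta\bar\nu/2$. Then apply Theorem 4.1 with $R=0$, $\kappa=\bar\kappa\log(6/\delta)$ and $\nu^2=\bar\nu^2\log(6/\delta)$. ∎

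## 6. Conclusion

In the regime of Theorem 4.2, the worst-case cost of following the stochastic inertial dynamic below the noise level is proportional to the scaled time $\theta(T)$. This is the cost of the first-order equation from which the dynamic was built. Implicit steps and exact noise-free flows do not reduce it, and neither does asking only for the law or the mean.

Our lower bounds use anisotropic noise whose rank grows with $\kappa$. They do not settle the case of noise with fixed rank or with well-conditioned covariance. Our upper bounds are proved only for additive noise.

## Appendix A. Auxiliary results

### A.1 Adaptive products with a random rotation

The following fact is well known; see for instance [21].

**Lemma A.1.** *Let $O$ be Haar distributed on the orthogonal group of $\mathbb R^D$. Suppose that an algorithm, whose randomness is independent of $O$, computes at most $k<D$ adaptive products by $O$ or $O^\top$. Then there exist a $\sigma$-algebra $\mathcal G$ and a subspace $E$ of dimension $k$ with the following properties. The output, the subspace $E$ and the restriction $O|_E$ are $\mathcal G$-measurable. Conditionally on $\mathcal G$, the restriction of $O$ to $E^\perp$ is a uniformly distributed isometry onto $(OE)^\perp$.*

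*Proof.* Condition on the randomness of the algorithm, start with $E=\{0\}$, and argue by induction. When $Oy$ is requested, let $a$ be the normalized component of $y$ in $E^\perp$. If this component vanishes, or if the algorithm has stopped, choose a unit vector $a\in E^\perp$ by a fixed measurable rule. Reveal $Oa$, which determines $Oy$, and add $a$ to $E$. A uniform isometry conditioned on the image of one unit vector is uniform between the orthogonal complements, so the property is preserved. Products by $O^\top$ are treated in the same way, with the roles of $E$ and $OE$ exchanged. ∎

### A.2 Ornstein–Uhlenbeck paths in high dimension

**Lemma A.2.** *There is an absolute constant $C_1\ge1$ with the following property. Fix $\kappa\ge2$, $k\ge1$ and an even $m\ge2$. Let $q=\xi/\|\xi\|$, with $\xi$ as in (3.4). For all sufficiently large $d$, both statements below hold with probability at least $3/4$.*

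*(i) $\|q(r)^{\otimes m}-q(s)^{\otimes m}\|\le1/4$ for all $r,s\in[1,\kappa]$ with $|r-s|\le1/(64m)$.*

*(ii) $\int_1^\kappa\|Pq(s)\|^mds\le C_1j/m$ for every orthogonal projector $P$ of rank $j\le k$.*

*Proof.* The coordinates of $\sqrt d\,\xi$ are independent and identically distributed. By the law of large numbers in $C([1,\kappa]^2)$, the function $\langle q(r),q(s)\rangle$ converges uniformly in probability to

$$
K(r,s)=\exp\big(-\tfrac12|\vartheta(r)-\vartheta(s)|\big),\qquad\vartheta(s)=\log(e^s-1).
$$

Since $1\le\vartheta'\le2$ on $[1,\infty)$, we have $e^{-|r-s|}\le K(r,s)\le e^{-|r-s|/2}$. We work on the event where the uniform error is at most $\zeta=\min\{1/\kappa,1/(80km)\}$.

Statement (i) follows from

$$
\|q(r)^{\otimes m}-q(s)^{\otimes m}\|^2\le2m\big(1-\langle q(r),q(s)\rangle\big)\le2m(|r-s|+\zeta).
$$

For (ii), let $j\ge1$ and $h\in[1/m,1]$. Consider points $r_1<\dots<r_{2j}$ of $[1,\kappa]$ that are at least $h$ apart. The matrix $(K(r_i,r_l))$ is the covariance of a Gaussian Markov chain whose consecutive correlations satisfy $\rho_i^2\le e^{-h}$. The quadratic form of its inverse is

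$$
y_1^2+\sum_i\frac{(y_{i+1}-\rho_iy_i)^2}{1-\rho_i^2}\le\frac{4\|y\|^2}{1-e^{-h}}\le\frac8h\|y\|^2.
$$

All eigenvalues of the Gram matrix of the vectors $q(r_i)$ are therefore at least $h/8-2k\zeta\ge h/10$.

Put $\lambda(s)=1-\|Pq(s)\|^2$. By the Eckart–Young theorem, $\sum_i\lambda(r_i)\ge jh/10$. Hence the set $\{\lambda<h/20\}$ does not contain $2j$ points that are $h$ apart, and its measure is at most $4jh$. It follows that, for every $t>0$,

$$
\big|\{s\in[1,\kappa]:\lambda(s)<\min(t,1/20)\}\big|\le80jt+4j/m.
$$

Since $\|Pq\|^m\le e^{-m\lambda/2}$, we obtain

$$
\int_{\{\lambda<1/20\}}\|Pq\|^m\le\int_0^\infty\frac m2e^{-mt/2}\Big(80jt+\frac{4j}m\Big)dt=\frac{164j}m.
$$

On the complementary set, $\|Pq\|^m\le e^{-(m-2)/40}\|Pq\|^2$. By Schur's test, the integral operator with kernel $\langle q(r),q(s)\rangle$ has norm at most $4+\kappa\zeta\le5$. The matrix $\int_1^\kappa qq^\top$ has the same operator norm, so $\int_1^\kappa\|Pq\|^2\le5j$. Statement (ii) follows because $me^{-(m-2)/40}$ is bounded. ∎

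### A.3 Time regularity of the gradient

**Lemma A.3.** *In the setting of Lemma 2.1, for all $a\ge0$ and $H>0$,*

$$
\int_a^\infty\int_0^H\mathbb E\|G(r+h)-G(r)\|^2\,dh\,dr\le LH^3\|\bar G(a)\|^2+L^2H^2\nu^2.
$$

*Proof.* Put $\varphi=\mathbb E\|G\|^2$. Apply the descent lemma along a partition of $[r,r+h]$, take expectations, and let the mesh tend to zero. Since $G$ is continuous in mean square, we get

$$
\mathbb Ef(Z(r+h))-\mathbb Ef(Z(r))\le-\int_r^{r+h}\varphi+\frac L2\int_r^{r+h}\|\varsigma\|_{\rm HS}^2.
$$

Insert this into the second inequality of (2.3), with $x=Z(r+h)$ and $y=Z(r)$. The martingale term has mean zero. Moreover, for $0\le t\le h$,

$$
2\,\mathbb E\langle G(r)-G(r+t),G(r+t)\rangle\le\varphi(r)-\varphi(r+t).
$$

Therefore

$$
\mathbb E\|G(r+h)-G(r)\|^2\le L\int_0^h\big(\varphi(r)-\varphi(r+t)\big)dt+L^2\int_r^{r+h}\|\varsigma\|_{\rm HS}^2.
$$

For $b\ge a$ and $0\le t\le H$, Lemma 2.1 gives

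$$
\int_a^b\big(\varphi(r)-\varphi(r+t)\big)dr\le\int_a^{a+H}\varphi\le2H\|\bar G(a)\|^2+L\nu^2.
$$

Thus, for $h\le H$,

$$
\int_a^b\mathbb E\|G(r+h)-G(r)\|^2dr\le2h\big(LH\|\bar G(a)\|^2+L^2\nu^2\big).
$$

Integrate over $h\in[0,H]$ and let $b\to\infty$. ∎
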